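# Pricing a New Product: A Disproof of Logarithmic Regret and a Short Proof of the Correct Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm must price a new product before it knows how large the market is or how fast the product will spread. For the Markovian Bass model, the main theorem of Zhang, Ahn and Uichanco (2022) states that maximum likelihood pricing has regret $O(\ln m)$, where $m$ is the unknown market size. We cannot give a simpler proof of that theorem, because it is false for the demand functions it is meant to cover. We show that every policy has worst-case regret of order at least $m^{4/5}$. A simple maximum likelihood policy attains this order when the innovation and imitation coefficients lie in a known compact set. If $m$ is known, the optimal order is $m^{2/3}$. If the ratio of the two coefficients is known as well, the regret is $O(\ln m)$. All of these bounds come from one exact revenue identity.

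*Key words:* Bass model, dynamic pricing, maximum likelihood, regret

## 1. Introduction

The right launch price depends on how demand will develop later, and early sales may say very little about that. In the Bass model with innovation coefficient $p$, imitation coefficient $q$ and market size $m$, compare the markets
$$(p,q,m)=(1,1,n)\qquad\text{and}\qquad(p,q,m)=(\tfrac12,\tfrac12,2n).$$
After $j$ sales, their adoption rates before the price effect are $n-j^2/n$ and $n-j^2/(4n)$. It takes on the order of $n^{4/5}$ sales to tell them apart. Yet with price response $e^{-r}$ and a unit horizon, the best launch prices in the large-market limit are about $1.11$ and $1.03$. A seller must therefore misprice many sales in one of the two markets.

Zhang, Ahn and Uichanco (2022), henceforth ZAU, state in their Theorem 4 that a policy called MBP-MLE has regret $O(\ln m)$ when all three parameters are unknown. We turn the example into a disproof and establish what is true instead. Our contributions are as follows.

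- *Revenue identity.* One integration by parts writes the revenue of any policy as a deterministic benchmark minus two nonnegative penalties (Proposition 1). No Hamilton–Jacobi–Bellman equation or sensitivity analysis of a stochastic value function is needed.
- *Disproof.* No policy has worst-case regret $o(m^{4/5})$, or $o(m^{2/3})$ when $m$ is known (Theorem 1). This refutes Theorems 4 and 5 of ZAU.
- *Corrected guarantee.* Both orders are attained without logarithmic factors. The logarithmic bound holds when only the common scale of $p$ and $q$ is unknown (Theorem 2).

### 1.1. Review of related literature

**1.1.1. Pricing under adoption models.** The demand model descends from Bass (1969) and Bass et al. (1994). Its deterministic pricing problem was studied by Robinson and Lakhani (1975), Dolan and Jeuland (1981) and Kalish (1983). The price path in Lemma 1 is the classical solution. Our identity is Arrow's sufficiency argument from optimal control (Seierstad and Sydsæter 1987), applied to the jump process with the remainder kept. Bouhmady et al. (2026) use Arrow's theorem and the constancy of the Hamiltonian for deterministic Bass pricing. The use of a deterministic benchmark follows Gallego and van Ryzin (1994).

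**1.1.2. Pricing while learning.** The closest work is Agrawal, Yin and Zeevi (2021). For known $m$ and exponential price response, they prove a high-probability regret bound of $\tilde O(m^{2/3})$. They also prove an $\Omega(m^{2/3})$ lower bound for policies whose prices are bounded above and constant between sales. They observed that this conflicts with a preliminary version of ZAU, and they singled out its Lemma 3. The objection to the logarithmic rate and the exponent $2/3$ are therefore theirs.

We remove the restrictions on policies, allow general price responses, and treat unknown $m$. We have not found the exponent $4/5$ in earlier work. Their analysis uses concavity of the deterministic value function and an $\tilde O(\sqrt m)$ comparison with the stochastic optimum. Our identity replaces both steps and reduces that gap to $O(1)$.

**1.1.3. Estimation in diffusion models.** Baek et al. (2020) show that unbiased estimation of $m$ needs order $m^{2/3}$ sales even when $mp$ and $q$ are known. Baideriakov et al. (2026) compare two demand waves that share an early trajectory. Our hard pair uses the same idea, matching both $mp$ and $q-p$. Our statistical tools are standard. One is Le Cam's two-point method (Tsybakov 2009), used for pricing by Broder and Rusmevichientong (2012). The other is the basic inequality of M-estimation (van de Geer 2000).

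### 1.2. Preliminaries

The positive constants $c$ and $C$ may change from line to line. They may depend on the price response, the horizon, and any fixed compact sets of coefficients or prices. They never depend on the market size, the number of sales, or the policy.

## 2. The model

### 2.1. The adoption process

Let $\theta=(p,q,m)$, with $p,q>0$ and $m$ a positive integer. Put
$$A(y)=(1-y)(p+qy),\qquad \xi(j)=mA(j/m)=mp+(q-p)j-\frac qm j^2. \tag{2.1}$$
The number of adoptions $D_t$ starts at zero. At price $r_t$ it jumps by one with intensity $\xi(D_{t-})x(r_t)$, where $x$ is the price response. Write $Y_t=D_t/m$.

A *policy* chooses $r_t$ as a Borel function of $t$ and the adoption times strictly before $t$, possibly using an independent random seed. We require only that $x(r_t)$ be integrable in time along each history.

We use the standard construction of this process. Take independent exponential *clocks* $S_0,\dots,S_{m-1}$ with rates $\xi(0),\dots,\xi(m-1)$. Set $t_0=0$, and let $t_{j+1}$ be the first time at which
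$$\int_{t_j}^{t_{j+1}}x(r_s)\,ds=S_j. \tag{2.2}$$
Thus the first $k$ sales reveal $S_0,\dots,S_{k-1}$. Given the policy and its seed, these clocks determine the history up to $t_k$ by a rule that does not involve $\theta$.

We use two standard facts about point processes (Brémaud 1981). For nonnegative predictable $f$,
$$\mathbb E\int f_t\,dD_t=\mathbb E\int f_t\,\xi(D_t)x(r_t)\,dt. \tag{2.3}$$
Also, $M_t=D_t-\int_0^t\xi(D_s)x(r_s)\,ds$ satisfies $\mathbb EM_t^2=\mathbb ED_t\le m$.

### 2.2. The seller's problem

The seller knows $x$ and the horizon $T$. Define
$$R(\pi)=\mathbb E_\theta\int_0^Tr_t\,dD_t,\qquad R^*=\sup_\pi R(\pi),\qquad \mathrm{Regret}_\theta(\pi)=R^*-R(\pi).$$
The following assumption is in force throughout.

**Assumption A.** *For some $\bar r\in(0,\infty]$, the function $x$ is positive on $(-\infty,\bar r)$ and zero elsewhere. On that interval $\varphi=1/x$ is $C^2$, $\varphi''>0$, and $\varphi'$ has range $(0,\infty)$.*

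The condition $\varphi''>0$ is the usual condition $2x'^2-xx''>0$. Assumption A covers both families named by ZAU, namely $e^{\alpha-\gamma r}$ and $(\alpha-\gamma r)^+$. Here $\gamma>0$, and $\alpha>0$ in the linear case.

**Remark 1.** Read literally, Assumption 1 of ZAU is satisfied by no function. It asks that $x$ be positive and decreasing and that $|rx(r)|$ be bounded on all of $\mathbb R$. But $|rx(r)|\ge|r|x(0)$ for $r<0$. On that reading their theorem is vacuous. We read it as covering their stated examples. Section 5.1 shows that bounding the prices does not rescue it.

## 3. Pricing with complete information

Let $\Delta(r)=r-\varphi(r)/\varphi'(r)$. This function is strictly increasing, since $\Delta'=\varphi\varphi''/\varphi'^2$. It has a zero $r^\circ$, the myopic price. Indeed, $r\varphi'-\varphi$ is negative at $0$, and its derivative $r\varphi''$ has infinite integral over $(0,\bar r)$.

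The first lemma constructs the deterministic, or *fluid*, price path. This path does not depend on $m$. Proofs not given in the text are in the electronic companion below.

**Lemma 1.** *For each $p,q>0$ there are $\mu>0$ and paths $y_t\in[0,1)$ and $\rho_t<\bar r$ on $[0,T]$ such that*
$$y_0=0,\qquad \dot y_t=A(y_t)x(\rho_t),\qquad \varphi'(\rho_t)=A(y_t)/\mu,\qquad \rho_T=r^\circ. \tag{3.1}$$
*The price $\rho_t(p,q)$ is $C^1$ in $(t,p,q)$. Moreover:*

*(i) $\rho_0(a,a)$ exceeds $r^\circ$ and is strictly increasing in $a$;*

*(ii) $\rho_0(a,3a)<r^\circ$ for all sufficiently small $a>0$.*

Put $H_t=1/\varphi'(\rho_t)$ and $\Delta_t=\Delta(\rho_t)$. Define the *pricing penalty*
$$G_t(r)=H_t-x(r)(r-\Delta_t).$$
For $r<\bar r$, substitution gives
$$G_t(r)=H_t\,x(r)\big[\varphi(r)-\varphi(\rho_t)-\varphi'(\rho_t)(r-\rho_t)\big]. \tag{3.2}$$
For $r\ge\bar r$, we have $G_t(r)=H_t$. By strict convexity, $G_t$ is nonnegative and vanishes only at $\rho_t$.

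**Proposition 1 (Revenue identity).** *Let $v=\int_0^TH_t(p+qy_t^2)\,dt$. For every policy $\pi$,*
$$mv-R(\pi)=\mathbb E\int_0^T\Big[\xi(D_t)\,G_t(r_t)+mqH_t\,(Y_t-y_t)^2\Big]dt, \tag{3.3}$$
*where both sides may equal $+\infty$.*

The first penalty charges for the current price. The second charges for the drift in adoptions caused by noise and by past prices.

## 4. Data-driven pricing with unknown parameters

For the upper bounds, the seller knows a compact set $K\subset(0,\infty)^2$ containing $(p,q)$. We consider three settings:

- $\ell=2$: nothing else is known;
- $\ell=1$: $m$ is known;
- $\ell=0$: $m$ and $q/p$ are known.

### 4.1. Parameter estimation

Up to a term free of the parameters, the log-likelihood of the first $k$ sales is
$$\mathcal L_k(\theta')=\sum_{j<k}\big[\ln\xi_{\theta'}(j)-\xi_{\theta'}(j)S_j\big].$$
For $k\ge3$, let $\hat\theta_k=(\hat p_k,\hat q_k,\hat m_k)$ maximize $\mathcal L_k$ over the pairs $(p',q')\in K$ and integers $m'\ge k$ that agree with what is known. Break ties lexicographically. A maximizer exists almost surely, because $\mathcal L_k\to-\infty$ as $m'\to\infty$, uniformly on $K$. For $k<3$, let $(\hat p_k,\hat q_k)$ be any fixed point of $K$.

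Let $e_k=\|(\hat p_k,\hat q_k)-(p,q)\|$. This is a function of the clocks, so it is defined even if the $k$th sale does not occur by time $T$.

**Lemma 2.** *For $3\le k<m$,*
$$\mathbb Ee_k^2\le\frac Ck\quad(\ell=0),\qquad\quad \mathbb Ee_k^2\le C\,\frac{m^{2\ell}}{k^{2\ell+1}}\Big(\frac m{m-k}\Big)^2\quad(\ell=1,2).$$

### 4.2. The pricing policy

**Fluid-MLE.** At each time $t$ with $t_k<t\le t_{k+1}$, post the price $r_t=\rho_t(\hat p_k,\hat q_k)$.

Like MBP-MLE, this policy treats the current estimate as the truth and never experiments. It differs in three ways: it uses the fluid price, restricts the estimate to $K$, and updates the estimate only at sales.

## 5. Analysis of pricing policies

The identity yields an upper and a lower bound on regret.

**Proposition 2.** *(i) If the prices of $\pi$ lie in a fixed compact subset of $(-\infty,\bar r)$, then*
$$\mathrm{Regret}_\theta(\pi)\le mv-R(\pi)\le C+C\,\mathbb E\int_0^T(r_t-\rho_t)^2\,dD_t. \tag{5.1}$$
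*(ii) We have $mv-C\le R^*\le mv$. For every policy,*
$$\mathrm{Regret}_\theta(\pi)\ge\mathbb E\int_0^T\xi(D_t)G_t(r_t)\,dt-C. \tag{5.2}$$

We first state the limit on all policies. The policy may depend on $n$ and may know both candidate markets.

**Theorem 1.** *(i) Fix distinct $a_1,a_2>0$ and let $\theta_i=(a_i,a_i,\lceil n/a_i\rceil)$. For all large $n$ and every policy $\pi$,*
$$\mathrm{Regret}_{\theta_1}(\pi)+\mathrm{Regret}_{\theta_2}(\pi)\ge c\,n^{4/5}.$$
*(ii) Fix a sufficiently small $a>0$ and let $\theta_1=(a,a,n)$ and $\theta_2=(a,3a,n)$. For all large $n$ and every policy, the same sum is at least $c\,n^{2/3}$.*

### 5.1. Regret of MBP-MLE and MBP-MLE-Limited

**Corollary 1.** *Let $\pi$ be a policy that does not depend on $\theta$. For every $a>0$, with at most one exception,*
$$\limsup_{m\to\infty}\ m^{-4/5}\,\mathrm{Regret}_{(a,a,m)}(\pi)>0.$$

Indeed, two exceptions would contradict Theorem 1(i).

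The corollary applies to MBP-MLE, whatever rule it follows when its estimator is undefined. It also applies to MBP-MLE-Limited with a geometric schedule of price changes. Hence Theorems 4 and 5 of ZAU are false, even if their constants may depend on $p$, $q$, $x$ and $T$.

The proof uses only one fact about $R^*$: it is at least the revenue from posting $\rho_t$. So Theorem 1 still holds if the seller and the benchmark are confined to a price interval containing both fluid paths.

For example, take $x(r)=e^{-r}$, $T=1$ and $p=q=a\le1$. Then (3.1) gives $\dot y_t=\mu=A(y_T)/e\le1/e$. Hence
$$\rho_t=1+\ln\frac{1-y_t^2}{1-y_T^2}\in[1,\,1.15].$$
The pair in the introduction is therefore a counterexample on $[0,2)$, the price range of ZAU's own lower bound.

### 5.2. Regret of Fluid-MLE

**Theorem 2.** *Uniformly over $(p,q)\in K$ and $m\ge2$,*
$$\mathrm{Regret}_\theta(\text{Fluid-MLE})\le\begin{cases}C\,m^{4/5}&\text{if }p,\ q,\ m\text{ are all unknown},\\ C\,m^{2/3}&\text{if }m\text{ is known},\\ C\ln m&\text{if }m\text{ and }q/p\text{ are known}.\end{cases}$$

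The first two orders are optimal whenever $K$ contains the corresponding coefficient pairs of Theorem 1.

### 5.3. Discussion of where the logarithmic argument fails

Lemma 3 of ZAU claims a relative mean squared error of $O(1/k)$ after $k$ sales, uniformly in $m$. Its proof infers from $|\hat p-p|>\delta$ that one of the points $(p\pm\delta,q,m)$ is at least as likely as the truth. This is valid when $q$ and $m$ are held at their true values. It fails for the joint maximizer, because errors in the three parameters can almost cancel in (2.1).

The lemma itself is false. Post a constant price below $\bar r$ in the two markets of the introduction until time $n^{-1/2}$. With probability tending to one, this yields order $\sqrt n$ sales. The lemma would then give $\hat m/m\to1$ in probability, which would identify the market with vanishing error. Inequality (EC.3) below rules this out.

## 6. Conclusion

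When all three Bass parameters are unknown, the optimal order of regret is $m^{4/5}$ rather than $\ln m$. Our upper bounds concern Fluid-MLE, and they assume a known price response and a known compact set of coefficients. For MBP-MLE and MBP-MLE-Limited we prove only the lower bound, and their regret may be larger still.

## References

Agrawal S, Yin S, Zeevi A (2021) Dynamic pricing and learning under the Bass model. arXiv:2103.05199.

Baek J, Farias VF, Georgescu A, Levi R, Peng T, Sinha D, Wilde J, Zheng A (2020) The limits to learning a diffusion model. arXiv:2006.06373.

Baideriakov A, Novikov A, Stepanov A (2026) Finite demand waves: Learning, supply, advertising and preorders. arXiv:2612.43850.

Bass FM (1969) A new product growth for model consumer durables. *Management Science* 15(5):215–227.

Bass FM, Krishnan TV, Jain DC (1994) Why the Bass model fits without decision variables. *Marketing Science* 13(3):203–223.

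Bouhmady A, Raissi N, Serhani M (2026) Optimal dynamic pricing under price bounds and market penetration constraints: A Bass diffusion approach. arXiv:2612.34464.

Brémaud P (1981) *Point Processes and Queues: Martingale Dynamics* (Springer).

Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. *Operations Research* 60(4):965–980.

Dolan RJ, Jeuland AP (1981) Experience curves and dynamic demand models: Implications for optimal pricing strategies. *Journal of Marketing* 45(1):52–62.

Gallego G, van Ryzin G (1994) Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science* 40(8):999–1020.

Kalish S (1983) Monopolist pricing with dynamic demand and production cost. *Marketing Science* 2(2):135–159.

Robinson B, Lakhani C (1975) Dynamic price models for new-product planning. *Management Science* 21(10):1113–1122.

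Seierstad A, Sydsæter K (1987) *Optimal Control Theory with Economic Applications* (North-Holland).

Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer).

van de Geer S (2000) *Empirical Processes in M-Estimation* (Cambridge University Press).

Zhang M, Ahn H-S, Uichanco J (2022) Data-driven pricing for a new product. *Operations Research* 70(2):847–866.

## Electronic companion: Proofs

### EC.1. Proof of Lemma 1

Let $\psi$ be the inverse of $\varphi'$. It is $C^1$ on $(0,\infty)$, with $\psi'>0$. For $y,z\in[0,1)$, define
$$P(y,z)=\psi\Big(\varphi'(r^\circ)\frac{A(y)}{A(z)}\Big),\qquad \tau(z)=\int_0^z\frac{\varphi(P(y,z))}{A(y)}\,dy.$$
Thus $\tau(z)$ is the time needed to reach adoption level $z$ when the price at level $y$ is $P(y,z)$. Note that $P(z,z)=r^\circ$.

By the chain rule, there is a positive function $w(y,z)$ with
$$\partial_y\varphi(P)=wA'(y),\qquad \partial_z\varphi(P)=-wA'(z)\frac{A(y)}{A(z)}.$$
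Since $A'(z)\le A'(y)$ for $y\le z$,
$$A(z)\tau'(z)=\varphi(r^\circ)-\int_0^zwA'(z)\,dy\ \ge\ \varphi(r^\circ)-\int_0^z\partial_y\varphi(P)\,dy=\varphi(P(0,z))>0.$$

For $z$ near $1$ we have $A(z)\le A(0)$, so concavity gives $A(y)\ge A(z)$ on $[0,z]$. Then $P\ge r^\circ$, and $\tau(z)\ge\varphi(r^\circ)\int_0^zdy/A(y)\to\infty$ as $z\to1$. Since $\tau(0)=0$, exactly one $z\in(0,1)$ satisfies $\tau(z)=T$.

For this $z$, define $y_t$ by $\int_0^{y_t}\varphi(P(u,z))/A(u)\,du=t$. Set $\rho_t=P(y_t,z)$ and $\mu=A(z)/\varphi'(r^\circ)$. Then (3.1) holds. The implicit function theorem shows that $z$, then $y_t$, and hence $\rho_t$, are $C^1$ in $(t,p,q)$.

Multiplying $(p,q)$ by $a$ leaves $P$ unchanged and divides $\tau$ by $a$. So along a ray, $z$ is strictly increasing in $a$ and tends to $0$ with $a$. Finally,
$$\frac{\varphi'(r^\circ)}{\varphi'(\rho_0)}=\frac{A(z)}{A(0)}.$$
At $(a,a)$ this ratio is $1-z^2$, which proves (i). At $(a,3a)$ it is $(1-z)(1+3z)$, which exceeds $1$ for $0<z<2/3$. This proves (ii). ∎

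### EC.2. Proof of Proposition 1

Differentiating $\varphi'(\rho_t)=A(y_t)/\mu$ and using (3.1) gives
$$\varphi''(\rho_t)\dot\rho_t=A'(y_t)\,\varphi'(\rho_t)/\varphi(\rho_t).$$
Hence $\dot\Delta_t=A'(y_t)H_t$. Since $\Delta_T=0$ and $D_0=0$, integration by parts gives
$$\int_0^T\Delta_t\,dD_t=-m\int_0^TH_tA'(y_t)Y_t\,dt.$$

Now apply (2.3) to the positive and negative parts of $r_t-\Delta_t$. The positive part has finite expected integral, because $x(r)(r-\Delta_t)\le H_t$. We obtain
$$\mathbb E\int_0^T(r_t-\Delta_t)\,dD_t=m\,\mathbb E\int_0^TA(Y_t)\big[H_t-G_t(r_t)\big]dt.$$
Add the last two displays in expectation, and use
$$A(Y)-A'(y)Y=p+qy^2-q(Y-y)^2.$$
The result is (3.3). ∎

### EC.3. Proof of Lemma 2

Write $\hat\xi=\xi_{\hat\theta_k}$. For $j<k$, put
$$h_j=\hat\xi(j)/\xi(j)-1>-1,\qquad \varepsilon_j=1-\xi(j)S_j.$$
The $\varepsilon_j$ are independent, with mean $0$ and variance $1$. By (2.1), the vector $h$ lies in the nonrandom three-dimensional space spanned by $(j^i/\xi(j))_{j<k}$ for $i=0,1,2$. Let $Z$ be the length of the orthogonal projection of $\varepsilon$ onto this space. Then $\mathbb EZ^2=3$.

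The true parameter is feasible, so $\mathcal L_k(\hat\theta_k)\ge\mathcal L_k(\theta)$. This gives
$$\sum_{j<k}\big[h_j-\ln(1+h_j)\big]\le\sum_{j<k}h_j\varepsilon_j\le Z\|h\|_2.$$
For $u>-1$ we have $u-\ln(1+u)=\int_0^u\frac{s}{1+s}\,ds\ge\frac{u^2}{2(1+|u|)}$. Therefore
$$\|h\|_2\le2Z\,(1+\|h\|_\infty). \tag{EC.1}$$

**Case $\ell=0$.** Every $h_j$ equals $h_0$, and $(\hat p_k,\hat q_k)=(1+h_0)(p,q)$. By (EC.1), $\min(|h_0|,1)\le4Z/\sqrt k$. Since $K$ is bounded, $e_k\le CZ/\sqrt k$. Square and take expectations.

**Cases $\ell=1,2$.** Write
$$\hat\xi(j)-\xi(j)=m\big[b_0+b_1(j/k)+b_2(j/k)^2\big],\qquad\eta=|b_0|+|b_1|+|b_2|.$$
The $3\times3$ matrices $\big(k^{-1}\sum_{j<k}(j/k)^{i+i'}\big)_{0\le i,i'\le2}$ are positive definite for $k\ge3$. They converge to the Gram matrix of $1,u,u^2$ on $[0,1]$. So their least eigenvalues are bounded away from zero.

Since $p(m-k)\le\xi(j)\le(p+q)m$ for $j<k$, it follows that
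$$\|h\|_2\ge c\sqrt k\,\eta,\qquad \|h\|_\infty\le C\eta\,\frac m{m-k}.$$
Substitute these into (EC.1) and divide by $1+\eta$. This yields
$$\min(\eta,1)\le\frac{CZ}{\sqrt k}\cdot\frac m{m-k}. \tag{EC.2}$$

Comparing coefficients in (2.1) gives
$$\hat m_k\hat p_k=m(p+b_0),\qquad \hat q_k-\hat p_k=q-p+b_1\frac mk,\qquad \hat p_k\hat q_k=(p+b_0)\Big(q-b_2\frac{m^2}{k^2}\Big).$$
The third equation comes from multiplying the constant and quadratic coefficients.

If $\ell=1$, then $\hat m_k=m$, and the first two equations give $e_k\le C\eta\,m/k$. If $\ell=2$ and $\eta\le1$, the errors in $q-p$ and $pq$ are at most $C\eta(m/k)^2$. The same bound holds for $e_k$, because $(p+q)^2=(q-p)^2+4pq$ and $p+q$ is bounded away from $0$ and $\infty$ on $K$. If $\eta>1$, use $e_k\le C$.

In every case $e_k\le C(m/k)^\ell\min(\eta,1)$. Apply (EC.2), square, and take expectations. ∎

### EC.4. Proof of Proposition 2

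By (3.3), $R^*\le mv$. For part (i), let
$$Q=\mathbb E\int_0^TA(Y_t)(r_t-\rho_t)^2\,dt.$$
On a compact price interval, $x$ is Lipschitz and bounded away from zero. There, (3.2) also gives $G_t(r)\le C(r-\rho_t)^2$. So the first penalty in (3.3) contributes at most $CmQ$.

For the second penalty, write
$$Y_t-y_t=\frac{M_t}m+\int_0^t\big[A(Y_s)-A(y_s)\big]x(\rho_s)\,ds+\int_0^tA(Y_s)\big[x(r_s)-x(\rho_s)\big]ds.$$
The function $A$ is bounded and Lipschitz on $[0,1]$. By Cauchy–Schwarz,
$$\mathbb E(Y_t-y_t)^2\le\frac3m+C\int_0^t\mathbb E(Y_s-y_s)^2\,ds+CQ.$$
Gronwall's inequality bounds the left side by $C(1/m+Q)$. Hence $mv-R(\pi)\le C+CmQ$. By (2.3), $mQ\le C\,\mathbb E\int_0^T(r_t-\rho_t)^2\,dD_t$. This proves (5.1).

Taking $r_t=\rho_t$ in (5.1) gives $R^*\ge mv-C$. Combining this with (3.3) gives (5.2). ∎

### EC.5. Proof of Theorem 1

By conditioning on the seed, we may assume that $\pi$ is deterministic. Let $k=\lfloor n^{4/5}\rfloor$ in case (i) and $k=\lfloor n^{2/3}\rfloor$ in case (ii). For $j\le k$,
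$$\xi_i(j)=n\big[1+O(1/n+j^2/n^2)\big]\ \text{ in (i)},\qquad \xi_i(j)=an\big[1+O(j/n)\big]\ \text{ in (ii)}.$$
So in both cases, for large $n$,
$$cn\le\xi_i(j)\le Cn,\qquad d_j:=\frac{|\xi_1(j)-\xi_2(j)|}{\xi_1(j)+\xi_2(j)}\le\frac C{\sqrt k}.$$

**Step 1: the first $k$ clocks do not identify the market.** Let $f_i$ be the density of $S=(S_0,\dots,S_{k-1})$ under $\theta_i$. Each is a product of exponential densities. Cauchy–Schwarz and direct integration give
$$2\int\min(f_1,f_2)\ \ge\ \Big(\int\sqrt{f_1f_2}\Big)^2=\prod_{j<k}(1-d_j^2)\ \ge\ c. \tag{EC.3}$$
Under $\theta_1$, the sum $\sum_{j<k}S_j$ has mean at least $ck/n$ and variance at most $Ck/n^2$. Let $\mathcal E$ be the set where this sum is at least half that mean. By Chebyshev's inequality, $\int_{\mathcal E^c}f_1\le C/k$. Hence $\int_{\mathcal E}\min(f_1,f_2)\ge c$ for large $n$.

**Step 2: no early price suits both markets.** Let $\rho^i$ and $G^i$ be the fluid price and the penalty of $\theta_i$. They do not depend on $n$. By Lemma 1, $\rho_0^1\ne\rho_0^2$. Choose $\delta>0$ and $s_0\in(0,T]$ such that $|\rho^1_t-\rho^2_t|\ge2\delta$ and $\rho^i_t+\delta<\bar r$ on $[0,s_0]$. We claim that
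$$G^1_t(r)+G^2_t(r)\ge c\,\big(1+x(r)\big)\qquad\text{for all }r\text{ and all }t\le s_0. \tag{EC.4}$$

For $r\ge\bar r$, this holds because $G_t^i(r)=H_t^i$ and $x(r)=0$. For $r<\bar r$, choose $i$ with $|r-\rho^i_t|\ge\delta$, and drop the index. Both $G_t(r)$ and $G_t(r)/x(r)$ increase as $r$ moves away from $\rho_t$. For the first, this follows from $G_t'(r)=|x'(r)|(\Delta(r)-\Delta_t)$. For the second, it follows from (3.2) and convexity.

Each of the two functions is therefore at least the smaller of its values at $\rho_t\pm\delta$. These values are positive and continuous in $t\in[0,s_0]$. This proves (EC.4).

**Step 3: add the two regrets.** Let $\sigma=\min(t_k,k/n)$, which is at most $s_0$ for large $n$. Put
$$\Lambda_i=\int_0^\sigma G^i_t(r_t)\,dt.$$
By (2.2), each $\Lambda_i$ is a function of $S$, and this function is the same whichever market is the true one.

Either $\sigma=k/n$, or $\int_0^\sigma x(r_t)\,dt=\sum_{j<k}S_j$. So (EC.4) gives $\Lambda_1+\Lambda_2\ge ck/n$ on $\mathcal E$. Since $\xi_i(D_t)\ge cn$ for $t\le\sigma$, inequality (5.2) and Step 1 give
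$$\sum_{i=1}^2\mathrm{Regret}_{\theta_i}(\pi)\ \ge\ cn\sum_{i=1}^2\int\Lambda_if_i-C\ \ge\ cn\int_{\mathcal E}(\Lambda_1+\Lambda_2)\min(f_1,f_2)-C\ \ge\ ck-C.$$
This proves both parts. ∎

### EC.6. Proof of Theorem 2

By Lemma 1, the prices of Fluid-MLE lie in a compact subset of $(-\infty,\bar r)$. Also, $\rho_t(\cdot,\cdot)$ is Lipschitz on $K$, uniformly in $t$. So the price paid at sale $k+1$ is within $Ce_k$ of the true fluid price. By (5.1),
$$\mathrm{Regret}_\theta(\text{Fluid-MLE})\le C+C\sum_{k=0}^{m-1}\mathbb Ee_k^2.$$
We bound the sum using Lemma 2 and $e_k\le C$. For $\ell=0$, it is $O(\ln m)$.

For $\ell=1,2$, let $\kappa=m^{2\ell/(2\ell+1)}$. The terms with $k\le m/2$ contribute at most
$$C+C\sum_{k\ge1}\min\big\{1,(\kappa/k)^{2\ell+1}\big\}\le C\kappa.$$
The remaining terms, indexed by $i=m-k$, contribute at most
$$C\sum_{i\ge1}\min\{1,m/i^2\}\le C\sqrt m\le C\kappa.$$
Finally, $\kappa=m^{2/3}$ for $\ell=1$ and $\kappa=m^{4/5}$ for $\ell=2$. ∎
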